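\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathcal{T}}
\DeclareMathOperator{\spec}{spec}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Length-Independent Stability of Convnets: The Sharp Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stability bounds of a strided convolutional layer depend on the length of its input. Haider, Lostanlen, Ehler, Holighaus and Balazs showed that the aliasing terms at one short length give frame bounds for all longer ones. In this article, we determine exactly how much stability can be lost between two lengths. For every kernel size, stride and pair of lengths, we find the optimal constant for the deviation from tightness and for the Lipschitz constant, and we construct filterbanks that attain it. This also gives the exact threshold on the condition number below which invertibility carries over to all lengths. The main step is an explicit formula, valid for all $m<N$, for the largest modulus on the unit circle of a polynomial of degree $m$ that is bounded by one at the $N$-th roots of unity. The results extend to multi-channel and multi-dimensional layers, and they solve the peak value problem for oversampled band-limited signals.
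\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A \textit{filterbank} convolves a signal with several kernels and keeps every $d$-th sample of each output. In machine learning, the same operator is the linear part of a \textit{convolutional layer} with stride $d$. Its kernels are short and fixed, while the signals may have any length. If $\Theta_L$ is the operator on signals of length $L$, numerical stability is measured by the \textit{frame bounds} $A,B$ in
\begin{equation}\label{eq:stab}
A\Vert x\Vert^2\leq\Vert\Theta_Lx\Vert^2\leq B\Vert x\Vert^2 .
\end{equation}
One would like to check \eqref{eq:stab} once, at a length comparable to the kernel size $L_K$, and then rely on it at every other length.

The frame theory of filterbanks is classical \cite{bhf,cv}. The optimal bounds are the extreme eigenvalues of a matrix-valued trigonometric polynomial, and for a given filterbank they can be computed by state-space methods \cite{chai}. For neural networks, Achour, Malgouyres and Mamalet \cite{achour} controlled the deviation from orthogonality by a penalty that does not involve the input size. Our starting point is the main theorem of Haider, Lostanlen, Ehler, Holighaus and Balazs \cite[Thm.~3.5]{haider}. It takes the aliasing terms at the length $d\lceil(2L_K-1)/d\rceil$ and obtains frame bounds for all longer signals from the $\ell^1$-norms of their Fourier coefficients. These bounds recognize tight filterbanks exactly, but they can be very pessimistic for other filterbanks.

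Changing the signal length changes the grid on which the frequency response is sampled. The problem is therefore tied to the smallest constant $\kappa$ such that
\begin{equation}\label{eq:roots}
\max_{|z|=1}|Q(z)|\leq\kappa\max_{\omega^N=1}|Q(\omega)|
\end{equation}
for all polynomials $Q$ of degree at most $m<N$. Write $\alpha=m/N$. The bound $\kappa\leq\sec(\pi\alpha/2)$ goes back to Bernstein \cite{bernstein} and to Ehlich and Zeller \cite{ez}, see also \cite{wb,dubinin}. It is attained if $m$ divides $N$. For $m=N-1$, the constant is a classical Lebesgue constant, and its logarithmic growth as $\alpha\to1$ is treated in \cite{rs}. For trigonometric polynomials, Jetter, Pfander and Zimmermann \cite{jpz} proved $\kappa\leq(1-\alpha)^{-1/2}$ and showed that $\kappa$ depends only on $\alpha$. They also characterized the extremal polynomials by alternation and computed them with a Remez-type algorithm. Pfister and Bresler \cite{pb} refined the upper bound, extended it to several variables, and derived from it a dynamic range test for perfect reconstruction. Their estimates underlie the Lipschitz bounds for convolutional layers in \cite{araujo,delattre}. To our knowledge, no formula for $\kappa$ has been available for general $\alpha$.

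We show that, with $y_0=1$ and $y_j=\lceil jN/m\rceil$ for $j=1,\dots,m$, the optimal constant in \eqref{eq:roots} is
\begin{equation}\label{eq:kappa}
\kappa(\alpha)=\sum_{j=0}^{m}\ \prod_{\substack{l=0\\ l\neq j}}^{m}\frac{\sin\big(\pi(y_l-\frac12)/N\big)}{\sin\big(\pi|y_l-y_j|/N\big)} .
\end{equation}
Let $S_L=\Theta_L^*\Theta_L$, $\nu=\lceil L_K/d\rceil-1$ and $L=dN$ with $N>2\nu$. It follows that
\begin{equation}\label{eq:intro}
\Vert S_{L'}-cI\Vert\leq\kappa(2\nu/N)\,\Vert S_L-cI\Vert
\end{equation}
for all lengths $L'$ and all $c\in\RR$. For every $L_K$, $d$ and $N$ this constant is attained by a filterbank, and for $N\leq2\nu$ no finite constant exists. At the shortest length, \eqref{eq:intro} overestimates the worst deviation of any given filterbank by a factor of at most $1+\frac2\pi\log(2\nu+1)$. At about twice that length the factor is at most $\sqrt2$. The gain over the $\ell^1$-bounds of \cite{haider} is unbounded. The gain over the best earlier constants in \eqref{eq:roots} is numerically moderate, and there the contribution is that the constants are now exact.

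The closest precedents for our method concern a different, one-sided problem. Ivanov \cite{ivanov} solved the discrete Fej\'er problem for polynomials that are non-negative on a grid. Bachoc, P\^echer and Thi\'ery \cite{bpt} solved a linear program of the same kind by rounding equispaced nodes to the grid, reordering them with a modular inverse, and finding the signs of successive differences. These three devices also appear in the proof of Proposition~\ref{prop:key}, where they are applied to the values of an alternating interpolant.\\

Section~\ref{sec:basics} fixes the setting and recalls the theorem of \cite{haider}. Section~\ref{sec:sharp} proves \eqref{eq:kappa}, the frame bound estimates, and their optimality. Section~\ref{sec:random} compares the two kinds of estimates for random kernels. Section~\ref{sec:general} treats several channels and dimensions as well as band-limited signals, and Section~\ref{sec:outlook} lists what remains open.

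\section{Filterbanks and Their Frame Bounds}\label{sec:basics}

\subsection{Basics and notation}

A filterbank $\{(w_j)_{j=1}^M,\downarrow_d\}$ with kernel size $L_K$ consists of a stride $d\in\NN$ and sequences $w_j:\ZZ\to\CC$ supported in $\{0,\dots,L_K-1\}$. A length $L$ is \textit{admissible} if it is a positive multiple of $d$ or if $L=\infty$. We identify $\CC^L$ with the $L$-periodic sequences and read $\CC^\infty$ as $\ell^2(\ZZ)$. The analysis operator $\Theta_L:\CC^L\to(\CC^{L/d})^M$ and the frame operator are
\[
(\Theta_Lx)_j[k]=\sum_{\ell=0}^{L_K-1}w_j[\ell]\,x[dk-\ell],\qquad S_L=\Theta_L^*\Theta_L .
\]
As in \cite{haider}, the filterbank is called a \textit{g-frame} for $\CC^L$ if \eqref{eq:stab} holds with $0<A\leq B$. It is \textit{tight} if $A=B$ is possible and \textit{Parseval} if $A=B=1$ is possible. Norms of matrices are spectral norms. For a finitely supported sequence we put $\hat w(\xi)=\sum_\ell w[\ell]e^{-2\pi i\ell\xi}$.

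\subsection{The polyphase matrix}

Let $\nu=\lceil L_K/d\rceil-1$. The polyphase matrix $R(\xi)\in\CC^{M\times d}$ has the entries
\[
R(\xi)[j,r]=\sum_{s=0}^{\nu}w_j[ds+r]\,e^{-2\pi is\xi},\qquad r=0,\dots,d-1 .
\]
The entries of $P(\xi)=R(\xi)^*R(\xi)$ are trigonometric polynomials of degree at most $\nu$. The next lemma is standard \cite{bhf,cv}.

\begin{lemma}\label{lem:poly}
For $L=dN$ we have
\[
\Vert\Theta_L\Vert=\max_{k\in\ZZ}\Vert R(k/N)\Vert,\qquad \spec S_L=\bigcup_{k\in\ZZ}\spec P(k/N).
\]
For $L=\infty$, the same holds with all $\xi\in\RR$ in place of the points $k/N$.
\end{lemma}

\begin{proof}
The map $x\mapsto(x_r)_{r=0}^{d-1}$ with $x_r[k]=x[dk-r]$ is unitary, and $(\Theta_Lx)_j[k]=\sum_{r,s}w_j[ds+r]\,x_r[k-s]$. The unitary Fourier transform in $k$ turns $\Theta_L$ into multiplication by the continuous function $R$, on the points $k/N$ or on $[0,1)$, respectively.
\end{proof}

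If $\nu=0$, then $R$ is constant and the frame bounds do not depend on $L$. From now on we assume $\nu\geq1$, that is, $L_K>d$.

\subsection{Aliasing terms}

For $n=0,\dots,d-1$, let
\begin{equation}\label{eq:alias}
\mathcal G_n(\xi)=\frac1d\sum_{j=1}^M\hat w_j(\xi)\,\overline{\hat w_j(\xi-n/d)}=\sum_{|\ell|<L_K}\gamma_n[\ell]\,e^{-2\pi i\ell\xi}.
\end{equation}
The \textit{aliasing terms} at a finite admissible length $L$ are the vectors $G_n[k]=\mathcal G_n(k/L)$. The Walnut representation \cite[Prop.~3.1]{haider} describes $S_L$ in the Fourier basis. Row $k$ has the diagonal entry $G_0[k]$, further entries of modulus $|G_1[k]|,\dots,|G_{d-1}[k]|$, and zeros elsewhere. The norm of a Hermitian matrix is at most its largest absolute row sum, so for $c\in\RR$
\begin{equation}\label{eq:rho}
\Vert S_L-cI\Vert\leq\rho_L(c):=\max_k\Big(|G_0[k]-c|+\sum_{n=1}^{d-1}|G_n[k]|\Big),
\end{equation}
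and $S_L=cI$ if and only if $\rho_L(c)=0$. In our normalization, the result that we improve reads as follows.

\begin{theorem}[\cite{haider}, Thm.~3.5]\label{thm:old}
Let $L=d\lceil(2L_K-1)/d\rceil$ and
\[
\mu=\gamma_0[0],\qquad \eta=\sum_{n=0}^{d-1}\Vert\gamma_n\Vert_1-\mu .
\]
For admissible $L'\geq L$ we have $\Vert S_{L'}-\mu I\Vert\leq\eta$, so that $\mu\pm\eta$ are frame bounds if $\eta<\mu$. The filterbank is tight on $\CC^{L'}$ if and only if it is tight on $\CC^L$.
\end{theorem}

\section{Stability Across Signal Lengths}\label{sec:sharp}

By Lemma~\ref{lem:poly}, we have to bound a polynomial between the points of a grid. We solve this problem first, in a scaling where the grid is $\ZZ$.

\subsection{The extremal polynomial}

For integers $1\leq m<N$, let $\TT_{m,N}$ be the space of functions
\[
f(t)=e^{-\pi imt/N}Q(e^{2\pi it/N}),\qquad t\in\RR,
\]
where $Q$ is a complex polynomial of degree at most $m$. This space is invariant under translation, reflection and differentiation, and $\TT_{m,N}\subset\TT_{gm,gN}$ for $g\in\NN$. Its elements satisfy $f(t+N)=(-1)^mf(t)$. A non-zero element has at most $m$ zeros, counted with multiplicity, in any half-open interval of length $N$.

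Put $\alpha=m/N$ and $x_j=\lceil j/\alpha\rceil$ for $j\in\ZZ$. This sequence is strictly increasing, with $x_0=0$, $x_1\geq2$ and $x_{j+m}=x_j+N$. The nodes in \eqref{eq:kappa} are $y_0=1$ and $y_j=x_j$ for $j=1,\dots,m$, so $1=y_0<y_1<\dots<y_m=N$. The functions
\[
\Lambda_j(t)=\prod_{l\neq j}\frac{\sin(\pi(y_l-t)/N)}{\sin(\pi(y_l-y_j)/N)},\qquad j=0,\dots,m,
\]
belong to $\TT_{m,N}$ and satisfy $\Lambda_j(y_l)=\delta_{jl}$. Hence
\begin{equation}\label{eq:lagrange}
f=\sum_{j=0}^mf(y_j)\Lambda_j\qquad\text{for all }f\in\TT_{m,N}.
\end{equation}

\begin{definition}
We set $p_\alpha=\sum_{j=0}^m(-1)^j\Lambda_j$ and $\kappa(\alpha)=p_\alpha(\frac12)$.
\end{definition}

The function $p_\alpha$ is real, and it is the only element of $\TT_{m,N}$ with
\begin{equation}\label{eq:alt}
p_\alpha(1)=1\qquad\text{and}\qquad p_\alpha(x_j)=(-1)^j\quad\text{for all }j\in\ZZ .
\end{equation}
These conditions involve only $\alpha$. Since $\TT_{m,N}\subset\TT_{gm,gN}$, the function $p_\alpha$ does not depend on the fraction that represents $\alpha$. For $t\in[0,1]$, all numerators in $\Lambda_j(t)$ are non-negative and exactly $j$ denominators are negative. Thus $(-1)^j\Lambda_j(t)\geq0$ and
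\begin{equation}\label{eq:lebesgue}
p_\alpha(t)=\sum_{j=0}^m|\Lambda_j(t)|\qquad\text{for }t\in[0,1].
\end{equation}
In particular, $\kappa(\alpha)$ is given by \eqref{eq:kappa}.

We have prescribed $p_\alpha$ at only $m+1$ of the $N$ grid points in a period. The central fact is that it stays bounded by one at the remaining points.

\begin{proposition}\label{prop:key}
For all $k\in\ZZ$ we have $|p_\alpha(k)|\leq1$. If $\alpha=m/N$ is in lowest terms, the inequality is strict on exactly $N-m-1$ residue classes modulo $N$.
\end{proposition}

\begin{proof}
Let $m,N$ be coprime, write $p=p_\alpha$, and choose $a,b\in\ZZ$ with $ma-Nb=1$. We run through the grid in steps of size $a$ and consider
\[
u_r=(-1)^{rb}\,p(ra),\qquad r=0,\dots,N .
\]
For integers $k$ and $j$, we have $x_j\leq k<x_{j+1}$ if and only if $0\leq mk-Nj<N$, and $k=x_j$ if and only if $0\leq mk-Nj<m$. Since $m(ra)-N(rb)=r$, this gives
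\begin{equation}\label{eq:position}
ra=x_{rb}\quad(0\leq r<m),\qquad x_{rb}<ra<x_{rb+1}\quad(m\leq r<N).
\end{equation}
By \eqref{eq:alt}, $u_r=1$ for $0\leq r<m$. From $p(t+N)=(-1)^mp(t)$ we also get
\[
u_m=(-1)^{mb}p(1+Nb)=p(1)=1,\qquad u_N=(-1)^{Nb+ma}p(0)=-1 .
\]

Now let $v(t)=p(t)-(-1)^bp(t+a)$. This is a real element of $\TT_{m,N}$, and
\begin{equation}\label{eq:diff}
u_r-u_{r+1}=(-1)^{rb}\,v(ra),\qquad 0\leq r<N .
\end{equation}
Since $u_0\neq u_N$, the function $v$ is not identically zero. Since $u_0=\dots=u_m$, it vanishes at $x_{rb}$ for $0\leq r<m$. As $b$ is coprime to $m$, these indices $rb$ cover all residues modulo $m$, so $v$ vanishes at every $x_j$. This accounts for $m$ zeros in $[0,N)$. Therefore all these zeros are simple and there are no others. It follows that $(-1)^jv$ has a strict sign on $(x_j,x_{j+1})$ which does not depend on $j\in\ZZ$.

By \eqref{eq:position} and \eqref{eq:diff}, the differences $u_r-u_{r+1}$ for $m\leq r<N$ are non-zero and have a common sign. Hence
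\[
1=u_0=\dots=u_m>u_{m+1}>\dots>u_N=-1 .
\]
The points $ra$ with $0\leq r<N$ cover each residue modulo $N$ once, and $|p|$ has period $N$. Both claims follow.
\end{proof}

\begin{theorem}\label{thm:sampling}
Let $1\leq m<N$ and $\alpha=m/N$.
\begin{enumerate}[(i)]
\item Let $F$ be a matrix-valued function with entries in $\TT_{m,N}$. For $s\in\ZZ$ and $t\in[0,1]$,
\[
\Vert F(s+t)\Vert\leq p_\alpha(t)\max_{k\in\ZZ}\Vert F(k)\Vert .
\]
Equality holds for the scalar function $F=p_\alpha(\cdot-s)$.
\item We have $p_\alpha(1-t)=p_\alpha(t)$, and $p_\alpha$ increases strictly from $1$ to $\kappa(\alpha)$ on $[0,\frac12]$.
\item We have $\max_{t\in\RR}|p_\alpha(t)|=\kappa(\alpha)$, and this is the smallest constant in \eqref{eq:roots}.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:lagrange}, $F(s+t)=\sum_j\Lambda_j(t)F(s+y_j)$. The inequality in $(i)$ follows from \eqref{eq:lebesgue}, and the case of equality from Proposition~\ref{prop:key}.

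Applying $(i)$ to $F=p_\alpha(1-\cdot)$ gives $p_\alpha(1-t)\leq p_\alpha(t)$ on $[0,1]$. Exchanging $t$ and $1-t$ gives equality on $[0,1]$, and then on $\RR$ by analyticity. Next, $p_\alpha$ has a zero $z_j\in(y_{j-1},y_j)$ for each $j=1,\dots,m$, and $z_0=z_m-N$ is a zero as well. Note that $z_0<0$ and $z_1>1$. By Rolle's theorem, $p_\alpha'$ vanishes in each of the $m$ intervals $(z_{j-1},z_j)$. As a non-zero element of $\TT_{m,N}$, it therefore has exactly one zero in $(z_0,z_1)$, which is $\frac12$ by symmetry. So $p_\alpha$ is strictly monotone on $[z_0,\frac12]$, with $p_\alpha(z_0)=0$ and $p_\alpha(0)=1$. This proves $(ii)$, and $(iii)$ follows from $(i)$ and $(ii)$.
\end{proof}

Passing to a common denominator in \eqref{eq:roots} shows that $\kappa$ is non-decreasing. Solving \eqref{eq:alt} for $m=1$, $m=2$ and $m=N-1$ gives
\begin{gather}
\kappa\big(\tfrac1N\big)=\sec\frac{\pi}{2N},\qquad \kappa\big(\tfrac2N\big)=1+2\tan^2\frac{\pi}{2N}\quad(N\text{ odd}),\label{eq:values}\\
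\kappa\big(\tfrac{N-1}N\big)=\frac1N\sum_{k=1}^N\csc\frac{(2k-1)\pi}{2N}\leq1+\frac2\pi\log N .\label{eq:log}
\end{gather}
The quantity in \eqref{eq:log} is the Lebesgue constant of $N$ Chebyshev nodes, and the inequality is \cite[Thm.~1.2]{rivlin}.

We can now compare $\kappa$ with the earlier bounds. For even $m$, Pfister and Bresler \cite[Lemma~2, Thm.~1]{pb} use the reproducing formula
\[
f(t)=\sum_{k=0}^{N-1}f(k)V(t-k),\qquad V(t)=\frac{\sin(\pi t)\sin(\pi(1-\alpha)t)}{N(N-m)\sin^2(\pi t/N)},
\]
on $\TT_{m,N}$. Their constant is $C_{\mathrm{PB}}=\sup_t\sum_{k=0}^{N-1}|V(t-k)|\leq(1-\alpha)^{-1/2}$.

\begin{corollary}
Let $\alpha=m_0/N_0$ in lowest terms. If $m_0\geq2$, then $\kappa(\alpha)<\sec(\pi\alpha/2)$. If $N_0-m_0\geq3$, then $\kappa(\alpha)<C_{\mathrm{PB}}$.
\end{corollary}

\begin{proof}
Let $f(t)=\sec(\pi\alpha/2)\cos(\pi\alpha(t-\frac12))$. Since $|y_j-\frac12-j/\alpha|\leq\frac12$, we have $(-1)^jf(y_j)\geq1$. This is strict for $j=1$ if $m_0\geq2$. As $(-1)^j\Lambda_j(\frac12)>0$, formula \eqref{eq:lagrange} gives $f(\frac12)>\kappa(\alpha)$.

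For the second claim, $V(\frac12-k)=0$ forces $N_0$ to divide $2k-1$, which happens on at most one residue class modulo $N_0$. By Proposition~\ref{prop:key}, $|p_\alpha(k)|<1$ on at least two classes. Hence $\kappa(\alpha)=\sum_kp_\alpha(k)V(\frac12-k)<\sum_k|V(\frac12-k)|$.
\end{proof}

\subsection{Frame bound estimates and tightness}

For admissible finite lengths $L,L'$ we put
\[
\tau(L,L')=\frac{\lfloor q/2\rfloor}{q},\qquad\text{where }q=\frac{L'}{\gcd(L,L')},
\]
and we put $\tau(L,\infty)=\frac12$. We can now state our main theorem. In part $(i)$, the idea of centering the bounds is taken from \cite[Cor.~1--3]{pb}.

\begin{theorem}\label{thm:main}
Let $\{(w_j)_{j=1}^M,\downarrow_d\}$ be a filterbank with kernel size $L_K$, and let $\nu=\lceil L_K/d\rceil-1$. Let $L=dN$ with $N\geq2\nu+1$, let $G_n$ be the aliasing terms of length $L$, and let $\kappa=\kappa(2\nu/N)$. Every admissible $L'$, including $L'=\infty$, has the following properties.
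\begin{enumerate}[(i)]
\item Let $A_0,B_0$ be frame bounds for $\CC^L$ and
\[
A=A_0-\tfrac{\kappa-1}{2}(B_0-A_0),\qquad B=B_0+\tfrac{\kappa-1}{2}(B_0-A_0).
\]
If $A>0$, then $A,B$ are frame bounds for $\CC^{L'}$.
\item Let $L'\geq d(2\nu+1)$ and $c>0$. Then $S_{L'}=cI$ if and only if $G_0\equiv c$ and $G_1\equiv\dots\equiv G_{d-1}\equiv0$.
\item For all $c\in\RR$,
\[
\Vert S_{L'}-cI\Vert\leq\kappa\,\Vert S_L-cI\Vert\leq\kappa\max_k\Big(|G_0[k]-c|+\sum_{n=1}^{d-1}|G_n[k]|\Big).
\]
\item We have $\Vert\Theta_{L'}\Vert\leq\kappa(\nu/N)\,\Vert\Theta_L\Vert$. For this, $N\geq\nu+1$ suffices.
\end{enumerate}
For a prescribed $L'$, each constant $\kappa(\alpha)$ may be replaced by $p_\alpha(\tau(L,L'))$.
\end{theorem}

\begin{proof}
Let $\tau=\tau(L,L')$. It suffices to prove the claims with $p_\alpha(\tau)\leq\kappa(\alpha)$. Let $X=\{kN/N':k\in\ZZ\}$ if $L'=dN'$, and $X=\RR$ if $L'=\infty$. In the first case, the fractional parts of the points of $X$ are exactly the multiples of $1/q$ in $[0,1)$. In both cases, Theorem~\ref{thm:sampling} gives
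\begin{equation}\label{eq:transfer}
\max_{t\in X}\Vert F(t)\Vert\leq p_{m/N}(\tau)\max_{k\in\ZZ}\Vert F(k)\Vert
\end{equation}
whenever $F$ has entries in $\TT_{m,N}$.

The function $F(t)=P(t/N)-cI$ has entries in $\TT_{2\nu,N}$. By Lemma~\ref{lem:poly}, the two maxima in \eqref{eq:transfer} are $\Vert S_{L'}-cI\Vert$ and $\Vert S_L-cI\Vert$. Together with \eqref{eq:rho}, this proves $(iii)$. The function $F(t)=e^{\pi i\nu t/N}R(t/N)$ has entries in $\TT_{\nu,N}$ and gives $(iv)$ in the same way.

For $(i)$, apply $(iii)$ with $c=(A_0+B_0)/2$ and use $\Vert S_L-cI\Vert\leq(B_0-A_0)/2$.

In $(ii)$, the conditions on the $G_n$ say that $S_L=cI$, which implies $S_{L'}=cI$ by $(iii)$. For finite $L'$, the converse follows by exchanging $L$ and $L'$. For $L'=\infty$, it follows from Lemma~\ref{lem:poly}.
\end{proof}

Unlike Theorem~\ref{thm:old}, the first estimate in $(iii)$ is accurate for every filterbank. By Lemma~\ref{lem:poly}, the worst deviation over all lengths is $\Vert S_\infty-cI\Vert$, and
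\[
\Vert S_\infty-cI\Vert\leq\kappa\,\Vert S_L-cI\Vert\leq\kappa\,\Vert S_\infty-cI\Vert .
\]
By \eqref{eq:values} and \eqref{eq:log}, we always have $\kappa\leq1+\frac2\pi\log(2\nu+1)$, and $\kappa\leq\sqrt2$ once $N\geq4\nu$. Evaluating the estimate takes $N$ Hermitian eigenvalue problems of size $d$. For a particular filterbank, $\eta$ may still be the smaller bound on $\Vert S_{L'}-\mu I\Vert$, though never by more than the factor $\kappa$. In that case one simply uses $\eta$.

Part $(ii)$ also follows by counting the zeros of $P-cI$. Writing $L_K=d\nu+r$ with $1\leq r\leq d$, the length in Theorem~\ref{thm:old} is $d(2\nu+\lceil(2r-1)/d\rceil)$. It exceeds $d(2\nu+1)$ whenever $2r-1>d$, for instance if $d\geq2$ divides $L_K$.

\subsection{Extremal filterbanks}

Neither the constants nor the conditions on $N$ in Theorem~\ref{thm:main} can be improved. We use the Fej\'er--Riesz theorem: a non-negative trigonometric polynomial of degree at most $\nu$ equals $|\hat h|^2$ for a sequence $h$ supported in $\{0,\dots,\nu\}$, and $h$ can be chosen real if the polynomial is even.

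\begin{theorem}\label{thm:sharp}
Let $L_K>d$, $M\geq d$ and $L=dN$. Let $L'$ be admissible and $\tau=\tau(L,L')$. In each of the following cases there is a filterbank with $M$ kernels of size $L_K$ and stride $d$ that has the stated properties.
\begin{enumerate}[(i)]
\item Let $N\geq2\nu+1$, $\alpha=2\nu/N$, $\rho>0$ and $c\geq\kappa(\alpha)\rho$, and fix a sign $\pm$. The optimal frame bounds for $\CC^L$ are $c-\rho$ and $c+\rho$, we have $\rho_L(c)=\rho$, and $c\pm\rho\,p_\alpha(\tau)\in\spec S_{L'}$.
\item Let $N\leq2\nu$. The filterbank is Parseval on $\CC^L$, but it is not a g-frame for $\CC^{2L}$.
\item Let $N\geq\nu+1$. We have $\Vert\Theta_L\Vert=1$ and $\Vert\Theta_{L'}\Vert=p_{\nu/N}(\tau)$.
\item Let $N\leq\nu$. We have $\Theta_L=0$ and $\Theta_{2L}\neq0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $c\geq0$ and a sequence $h$ supported in $\{0,\dots,\nu\}$, put
\[
w_1[dk]=h[k]\quad(0\leq k\leq\nu),\qquad w_j[j-1]=\sqrt c\quad(2\leq j\leq d),
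\]
and let all other entries of all kernels be zero. Since $d\leq d\nu\leq L_K-1$, the kernels have size $L_K$. We get $P(\xi)=\operatorname{diag}(|\hat h(\xi)|^2,c,\dots,c)$, and \eqref{eq:alias} becomes
\begin{equation}\label{eq:extalias}
\mathcal G_n(\xi)=\frac1d\Big(|\hat h(d\xi)|^2+c\sum_{r=1}^{d-1}e^{-2\pi irn/d}\Big)=c\,\delta_{n0}+\frac{|\hat h(d\xi)|^2-c}{d}.
\end{equation}
With $X$ as in the proof of Theorem~\ref{thm:main}, choose $s\in\ZZ$ such that $s+\tau\in X$. Then $\xi_0=(s+\tau)/N$ is one of the frequencies that Lemma~\ref{lem:poly} assigns to $L'$.

For $(i)$, choose $h$ with
\[
|\hat h(\xi)|^2=c\pm\rho\,p_\alpha(N\xi-s).
\]
This is possible because the right-hand side is a trigonometric polynomial of degree at most $\nu$, which is non-negative by Theorem~\ref{thm:sampling}$(iii)$. By Proposition~\ref{prop:key} and \eqref{eq:alt}, the values of $p_\alpha$ on $\ZZ$ lie in $[-1,1]$ and include both endpoints. So the optimal bounds for $\CC^L$ are $c-\rho$ and $c+\rho$, and \eqref{eq:extalias} gives $\rho_L(c)=\rho$. Finally, $P(\xi_0)$ has the eigenvalue $c\pm\rho\,p_\alpha(\tau)$.

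For $(ii)$, take $c=1$ and
\[
|\hat h(\xi)|^2=1-\sin(\pi N\xi)\cos\Big(\pi(2\nu-N)\big(\xi-\tfrac1{2N}\big)\Big).
\]
The right-hand side is non-negative and contains only the frequencies $0$, $\pm\nu$ and $\pm(N-\nu)$, so its degree is at most $\nu$. It equals $1$ at all points $k/N$ and vanishes at $1/(2N)$.

For $(iii)$, take $c=0$ and $\hat h(\xi)=e^{-\pi i\nu\xi}p_{\nu/N}(N\xi-s)$. Proposition~\ref{prop:key} gives $\Vert\Theta_L\Vert=1$. Moreover, $\Vert\Theta_{L'}\Vert\geq|\hat h(\xi_0)|=p_{\nu/N}(\tau)$, and Theorem~\ref{thm:main} gives equality. For $(iv)$, take $c=0$ and $\hat h(\xi)=1-e^{-2\pi iN\xi}$.
\end{proof}

Since $\tau(L,2L)=\frac12$, the worst case already occurs when the length is doubled. This leads to an exact criterion for invertibility.

\begin{corollary}\label{cor:threshold}
Let $L_K>d$, $M\geq d$, $L=dN$ and $\beta\geq1$. Consider all filterbanks with $M$ kernels of size $L_K$ and stride $d$ that have frame bounds with $B_0/A_0\leq\beta$ on $\CC^L$. The following are equivalent.
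\begin{enumerate}[(i)]
\item All of them are g-frames for every admissible length.
\item All of them are g-frames for $\CC^{2L}$.
\item $N\geq2\nu+1$ and $\beta<\dfrac{\kappa+1}{\kappa-1}$, where $\kappa=\kappa(2\nu/N)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:main}$(i)$ we have $2A=(\kappa+1)A_0-(\kappa-1)B_0$, so $(iii)$ implies $(i)$. Clearly $(i)$ implies $(ii)$. If $N\leq2\nu$, then $(ii)$ fails by Theorem~\ref{thm:sharp}$(ii)$. If $N\geq2\nu+1$, apply Theorem~\ref{thm:sharp}$(i)$ with $L'=2L$, $\rho=1$, $c=\kappa$ and the negative sign. The resulting filterbank has the bounds $\kappa-1$ and $\kappa+1$ on $\CC^L$, and $S_{2L}$ is singular. So $(ii)$ implies $(iii)$.
\end{proof}

As an example, let $L_K=16$ and $d=8$, for which Theorem~\ref{thm:old} uses the length $32$. Here $\nu=1$ and $\kappa(\frac23)=\frac53$. A condition number below $4$ at length $24$ therefore guarantees invertibility at all lengths, while a condition number of $4$ does not. At length $40$ the exact threshold is $6+2\sqrt5$, where the secant bound would give $5+2\sqrt5$.

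\section{Frame Bounds at Random Initialization}\label{sec:random}

The gap between Theorems~\ref{thm:old} and \ref{thm:main} is already large for Gaussian kernels. To see this, we use two standard facts. First, a real polynomial $Y$ of degree two in Gaussian variables satisfies $\Vert Y\Vert_{L^4}\leq3\Vert Y\Vert_{L^2}$ \cite[Ch.~5]{janson}. Second, let $Z$ be a real $M\times n$ standard Gaussian matrix and $u\geq0$. With probability at least $1-2e^{-u^2/2}$, we have $\big|\Vert Zx\Vert-\sqrt M\big|\leq\sqrt n+u$ for all unit vectors $x$ \cite[Cor.~5.35]{vershynin}.

\begin{proposition}\label{prop:random}
Let $d$ divide $L_K$, and let the kernel entries be independent real Gaussian variables with mean zero and variance $\sigma^2=d/(ML_K)$.
\begin{enumerate}[(i)]
\item In Theorem~\ref{thm:old}, we have $\EE[\mu]=1$ and $\EE[\eta]\geq\dfrac d9\sqrt{\dfrac{L_K-1}{M}}$.
\item Let $L=4\nu d$, $0<\delta<1$ and $\varepsilon=\big(\sqrt{2d}+\sqrt{2\log(8\nu/\delta)}\big)/\sqrt M$. With probability at least $1-\delta$, all admissible $L'$ satisfy
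\[
\Vert S_{L'}-I\Vert\leq\sqrt2\,\Vert S_L-I\Vert\leq\sqrt2\,(2\varepsilon+\varepsilon^2).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Expanding \eqref{eq:alias} gives
\[
\gamma_n[\ell]=\frac1d\sum_{j=1}^M\sum_kw_j[k+\ell]\,w_j[k]\,e^{-2\pi ikn/d}.
\]
Hence $\EE[\mu]=ML_K\sigma^2/d=1$. For $0<|\ell|<L_K$, the $M(L_K-|\ell|)$ products in this sum are orthogonal, so $\EE|\gamma_n[\ell]|^2=(L_K-|\ell|)/(ML_K^2)$. Let $Y=\gamma_n[\ell]$. The first fact gives
\[
\Vert Y\Vert_{L^4}^2\leq\Vert\operatorname{Re}Y\Vert_{L^4}^2+\Vert\operatorname{Im}Y\Vert_{L^4}^2\leq9\Vert Y\Vert_{L^2}^2 .
\]
With H\"older's inequality $\Vert Y\Vert_{L^2}^3\leq\Vert Y\Vert_{L^1}\Vert Y\Vert_{L^4}^2$, we get $\Vert Y\Vert_{L^1}\geq\Vert Y\Vert_{L^2}/9$. Summing over all $n$ and all $\ell\neq0$ yields
\[
\EE[\eta]\geq\frac{2d}{9L_K\sqrt M}\sum_{k=1}^{L_K-1}\sqrt k ,
\]
and $(i)$ follows from $\sqrt k\geq k/\sqrt{L_K-1}$.

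For $(ii)$, fix $\xi$. The entries of $R(\xi)$ are i.i.d.~centered Gaussian vectors in $\CC\cong\RR^2$ with second moment $(\nu+1)\sigma^2=1/M$. Diagonalizing their covariance shows that $R(\xi)$ is distributed as $e^{i\theta}M^{-1/2}(aZ_1+ibZ_2)$. Here $\theta,a,b$ are real constants with $a^2+b^2=1$, and $Z=(Z_1\ Z_2)$ is a real $M\times2d$ standard Gaussian matrix. The map $x\mapsto(ax,ibx)$ is an isometry. So with probability at least $1-\delta/(4\nu)$, the second fact gives
\[
\Vert P(\xi)-I\Vert\leq\Vert M^{-1}Z^\top Z-I\Vert\leq2\varepsilon+\varepsilon^2 .
\]
Take a union bound over the $4\nu$ points $\xi=k/(4\nu)$, and apply Theorem~\ref{thm:main}$(iii)$ with $\kappa(\frac12)=\sqrt2$.
\end{proof}

Thus the lower bound $\mu-\eta$ of Theorem~\ref{thm:old} has a negative mean unless $M\geq d^2(L_K-1)/81$. Theorem~\ref{thm:main} certifies the frame property with high probability once $M$ is a sufficiently large multiple of $d+\log L_K$. This comparison needs only the classical value $\kappa(\frac12)$.

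\section{Generalizations}\label{sec:general}

\subsection{Multi-channel and multi-dimensional layers}

Consider a layer with $C$ input channels and $M$ output channels that acts on $D$-dimensional signals. Along axis $l$, let it have stride $d_l$ and kernel size $L_{K,l}>d_l$, and put $\nu_l=\lceil L_{K,l}/d_l\rceil-1$. Lengths are now tuples, and we let $L=(d_1N_1,\dots,d_DN_D)$ and $J=Cd_1\cdots d_D$.

\begin{proposition}
If $N_l>2\nu_l$ for all $l$, then part $(i)$ and the first inequality in part $(iii)$ of Theorem~\ref{thm:main} hold with $\kappa=\prod_l\kappa(2\nu_l/N_l)$. If $N_l>\nu_l$ for all $l$, then part $(iv)$ holds with the constant $\prod_l\kappa(\nu_l/N_l)$. For $M\geq J+2^{D-1}-1$, both constants are attained at $L'=2L$.
\end{proposition}

\begin{proof}
Splitting each input channel into its polyphase components gives Lemma~\ref{lem:poly} with an $M\times J$ matrix $R(\xi_1,\dots,\xi_D)$, which has degree at most $\nu_l$ in $e^{-2\pi i\xi_l}$. The estimates follow by applying Theorem~\ref{thm:sampling} to one variable at a time.

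The first column of $R$ can hold arbitrary polynomials of these degrees, and the other columns can hold arbitrary constants. For part $(iv)$, let the only non-zero entry be the product of the polynomials $\hat h$ from the proof of Theorem~\ref{thm:sharp}$(iii)$.

For parts $(i)$ and $(iii)$, let $\alpha_l=2\nu_l/N_l$, $\rho>0$ and $c\geq\kappa\rho$. Put $f_l=p_{\alpha_l}(N_l\xi_l)/\kappa(\alpha_l)$, and then multiply $f_1$ by $\pm\kappa\rho/c$. All $f_l$ take values in $[-1,1]$, and
\[
H:=c\pm\rho\prod_lp_{\alpha_l}(N_l\xi_l)=c\Big(1+\prod_lf_l\Big)=\frac{c}{2^{D-1}}\sum_{\substack{\epsilon\in\{-1,1\}^D\\ \epsilon_1\cdots\epsilon_D=1}}\prod_l(1+\epsilon_lf_l).
\]
Applying the Fej\'er--Riesz theorem to each factor writes $H$ as a sum of $2^{D-1}$ squared moduli of polynomials of the required degrees. Place these polynomials in the first column of $R$, and use $J-1$ further rows to obtain $P=\operatorname{diag}(H,c,\dots,c)$. The optimal bounds at $L$ are $c-\rho$ and $c+\rho$. At the point with $\xi_l=1/(2N_l)$ we have $H=c\pm\kappa\rho$.
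\end{proof}

A layer with zero padding is a restriction of $\Theta_\infty$ followed by a coordinate projection. The estimate in part $(iv)$ therefore bounds its Lipschitz constant as well.

\subsection{Band-limited signals}

The constant $\kappa$ also governs the non-periodic version of the problem. For real $0<\alpha<1$, let $\mathcal B_\alpha$ consist of the bounded continuous functions on $\RR$ whose Fourier transform is supported in $[-\alpha/2,\alpha/2]$. The \textit{peak value problem} \cite{wb,wa} concerns the smallest $\kappa^*(\alpha)$ such that $\sup_\RR|f|\leq\kappa^*(\alpha)\sup_\ZZ|f|$ on $\mathcal B_\alpha$.

\begin{proposition}
For rational $\alpha$ we have $\kappa^*(\alpha)=\kappa(\alpha)$. For irrational $\alpha$ we have $\kappa^*(\alpha)=\inf\{\kappa(\beta):\beta\in\mathbb Q,\ \alpha<\beta<1\}$.
\end{proposition}

\begin{proof}
We use Lewitan's periodization. Write a rational $\alpha$ as $m/N$ with $m$ even, where $N$ can be arbitrarily large. The function $\phi(t)=\sin^2(\pi t)/(\pi t)^2$ satisfies $\sum_{j\in\ZZ}\phi(t+j)=1$. For $f\in\mathcal B_\alpha$, let
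\[
f_N(t)=\sum_{j\in\ZZ}f(t+jN)\,\phi(t/N+j).
\]
The Fourier transform of the integrable function $f\cdot\phi(\cdot/N)$ is continuous and vanishes for $|\xi|\geq\alpha/2+1/N$. Hence its periodization $f_N$ belongs to $\TT_{m,N}$. Moreover, $\sup_\ZZ|f_N|\leq\sup_\ZZ|f|$ and $|f_N(t)-f(t)|\leq2(1-\phi(t/N))\sup_\RR|f|$. Applying Theorem~\ref{thm:sampling} and letting $N\to\infty$ gives $\kappa^*(\alpha)\leq\kappa(\alpha)$. Equality holds because $p_\alpha\in\mathcal B_\alpha$.

Now let $\alpha$ be irrational. Since $\kappa^*$ is non-decreasing, $\kappa^*(\alpha)$ is at most the stated infimum. Along a rational sequence $\beta\downarrow\alpha$, the functions $p_\beta$ are uniformly bounded, and they are equicontinuous by Bernstein's inequality. A subsequence converges locally uniformly, and hence in the sense of tempered distributions. The limit belongs to $\mathcal B_\alpha$, is bounded by one on $\ZZ$, and equals the infimum at $t=\frac12$.
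\end{proof}

\section{Discussion and Outlook}\label{sec:outlook}

The loss of stability between two signal lengths is governed by one explicit function, which depends on the layer only through the ratio $\nu/N$. In particular, $\kappa\rho_L(1)$ is an aliasing-based objective that bounds the deviation from Parseval stability at all lengths, and no smaller multiple of $\rho_L(1)$ does so. We have not tested it as a regularizer in training.

Two questions remain open. The first concerns real kernels. Like \cite{haider}, we allow complex ones, and all our upper bounds cover the real case. For odd $N$, which includes the shortest length, the constant $\kappa(2\nu/N)$ is also attained by real kernels. Indeed, for $L'=2L$ we may take $s=(N-1)/2$ in the proof of Theorem~\ref{thm:sharp}$(i)$, and then $p_\alpha(N\xi-s)$ is even in $\xi$. For even $N$ we do not know the optimal constant for real kernels in general.

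The second concerns ill-conditioned layers. If $B_0/A_0$ exceeds the threshold of Corollary~\ref{cor:threshold}, no positive lower frame bound carries over to all lengths. The upper bounds $B$ and $\kappa(\nu/N)^2B_0$ from Theorem~\ref{thm:main} both remain valid, but we have not determined the best upper bound as a joint function of $A_0$ and $B_0$ in that range.

\end{document}
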